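# Cholesky Factors as Learning Targets: A Kato Theorem for the Max-Min Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CHONKNORIS and FONKNORIS methods of Bacho et al. solve nonlinear PDEs by learning the Cholesky factor of an inverse Gauss–Newton Hessian. We ask whether this factor stays a continuous function of the PDE coefficients as the mesh is refined. The answer depends on how the grid points are numbered. In the max-min ordering, the factor is Lipschitz and holomorphic in the $L^\infty$ norm of the coefficients, with constants independent of the mesh. This follows from an analogue of the Kato square root theorem for Gaussian elimination: the triangular factors of a coercive difference operator of order $2s>d$, with bounded complex coefficients, are uniform isomorphisms between $H^s$ and $L^2$. In the lexicographic ordering, and almost surely in a random ordering, even equicontinuity fails. There, averaging exact factors of equations with arbitrarily close coefficients can give preconditioned systems with unbounded condition number.

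## 1. Introduction

A regularized Newton–Kantorovich step for a discretized equation $\mathcal F(v)=0$ requires the inverse of $H=J^TJ+\lambda I$, where $J$ is the Jacobian. Bacho et al. [1] write $H^{-1}=RR^T$ with $R$ triangular and replace $R$ by a learned surrogate. Their foundation model FONKNORIS regresses $R$ on the coefficient functions of $J$ and combines several predictions with weights that sum to one.

The matrix $H$ does not depend on the numbering of the grid in any essential way, but $R$ does. We consider two kinds of numbering:

- **Max-min orderings**, in which each point is nearly as far as possible from its predecessors.
- **Orderings with cracks**, in which some long segment is numbered from end to end before the points around it. Lexicographic and random orderings are of this kind.

### 1.1. Summary of contributions

- **A Kato theorem for triangular factors.** In a max-min ordering, the LU factors of a coercive operator satisfy the two-sided estimate that Kato's problem asks of its square root (Theorem 3.2). The coefficients may be complex, nonsymmetric and arbitrarily rough.
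- **Mesh-independent learning.** The map from coefficients to Cholesky factors is therefore uniformly Lipschitz and holomorphic (Corollary 3.3). On affine families with finitely many parameters, interpolation converges geometrically at a mesh-independent rate (Corollary 3.4).
- **Failure in other orderings.** For orderings with cracks there is no mesh-independent modulus of continuity, and averaging exact factors can stall the iteration (Theorem 3.5). This already happens for $J=a(x)(I-\Delta_h)$ in two dimensions, with $a$ real and close to $1$.

### 1.2. Brief review of the relevant literature

For general $N\times N$ matrices, the relative perturbation of a Cholesky factor in spectral norm is at most $O(\log N)$ times that of the matrix. Edelman and Mascarenhas [2] proved this and showed that the logarithm is needed. Its counterpart for Toeplitz operators is the discontinuity of spectral factorization in the uniform norm [3]. To our knowledge, no better bound was known for rough elliptic coefficients in dimension $d\ge2$. For instance, Chen and Sanz-Alonso [4, Theorem 2.7] use the general bound to estimate max-min factors from Gaussian samples, and they avoid the logarithm by passing to a modified block factor. Their perturbations are statistical, while ours come from the coefficients.

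In the max-min ordering, the columns of $R$ are operator-adapted wavelets. Their exponential decay is known from the work of Målqvist and Peterseim [5], Owhadi and Scovel [6], and Schäfer, Sullivan and Owhadi [7]. For real symmetric operators they are orthonormal in energy. For nonsymmetric operators they are only biorthogonal, and decay controls each scale but not the sum over scales. For second-order operators in one dimension, that sum is controlled by the adapted Haar basis of Coifman, Jones and Semmes [8].

A similar sum over scales is the difficulty in Kato's square root problem. It was solved by Auscher, Hofmann, Lacey, McIntosh and Tchamitchian [9], and for higher orders in [10]. These theorems say nothing about triangular factors, which are not functions of the operator. This leads to our question:

> *Is the Cholesky factor of an elliptic operator as stable under changes of the coefficients as its square root, and does the ordering matter?*

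Our positive result follows the strategy of [9]: a principal part approximation, a Carleson estimate, and a stopping time in cones. The test fields are modeled on those of Axelsson, Keith and McIntosh [11], with Galerkin projections in place of resolvents. The passage from complex coefficients to Lipschitz bounds also comes from that literature. Our negative result is inspired by the multiscale constructions of singular elliptic measures [12, 13].

### 1.3. Outline

Section 2 describes the learning problem and the orderings. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A and B.

## 2. Learning Cholesky factors

### 2.1. The learning problem

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ carry the grid of width $h=1/n$, and fix an integer $s>d/2$. We treat two boundary conditions together.

- *Periodic:* $\Omega=\mathbb T^d$, and $V$ consists of all grid functions.
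- *Dirichlet:* $n$ is even, $\Omega=(0,\frac12)^d$, and $V$ consists of the grid functions that are odd in each variable.

In both cases an element of $V$ is identified with its values at the $N$ grid points of $\Omega$.

Put $\partial_eu=(u(\cdot+he)-u)/h$ for $e\in\{\pm e_1,\dots,\pm e_d\}$. Let $\nabla^ju$ list all $j$-fold differences, and let $Du=(u,\nabla u,\dots,\nabla^su)$. Grid functions are extended as constants on the cells $x+[0,h)^d$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|u\|_k^2=\sum_{j\le k}\|\nabla^ju\|^2$. Dot products are bilinear.

A local Jacobian has the form $Ju=p(x)\cdot Du(x)$ on the grid points of $\Omega$. Set $z=(p,\lambda)$ and $\|z\|_\infty=\max|p|+|\lambda|$. Given $K,\kappa>0$, let $\mathcal P$ be the set of real $z$ with $\lambda\ge0$, $\|z\|_\infty\le K$ and

$$\int_\Omega |Ju|^2+\lambda|u|^2\ \ge\ \kappa\|u\|_s^2\qquad(u\in V).\tag{2.1}$$

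Given an ordering $x_1,\dots,x_N$ of the grid points, the learning target is the lower triangular matrix $R(z)$ with positive diagonal such that

$$R(z)R(z)^T=(J^TJ+\lambda I)^{-1}.$$

This is the convention of [1, Appendices C and D]. We measure a real surrogate $\widehat R$ by its relative error

$$\varepsilon=\|R(z)^{-1}\widehat R-I\|_{\rm op}.$$

**Remark 2.1 (Relative error controls the iteration).** The learned step is $-\widehat R\widehat R^TJ^T\mathcal F(v)$. Let $\sigma_*$ be the smallest singular value of $J$. Since $\|JR\|_{\rm op}\le1$ and $I-JRR^TJ^T=\lambda(JJ^T+\lambda I)^{-1}$, the forcing term of this step is at most

$$\|I-J\widehat R\widehat R^TJ^T\|_{\rm op}\le\frac{\lambda}{\lambda+\sigma_*^2}+2\varepsilon+\varepsilon^2.\tag{2.2}$$

This is a relative form of the bound in [1, Theorem 4.2].

#### 2.1.1. Second-order equations as a running example

Let $s=2$, $d\le3$, and

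$$Ju=a\,\Delta_hu+b\cdot\nabla u+cu,\qquad \Delta_h=-\textstyle\sum_k\partial_{e_k}\partial_{-e_k}.$$

The Jacobians of all five forward problems in [1] have this form. Suppose that $a,b,c,\lambda$ are bounded, $|a|\ge a_0>0$ and $\lambda\ge\lambda_0>0$. Parseval's identity gives

$$\|u\|_2\le C(\|\Delta_hu\|+\|u\|)\le C(\|Ju\|_{L^2(\Omega)}+\|u\|_1),\qquad \|u\|_1^2\le C\|u\|\,\|u\|_2.$$

Hence (2.1) holds with $\kappa$ independent of $h$. No smoothness of the coefficients is needed.

### 2.2. Orderings

Distances on the torus are taken in the maximum norm, with $\operatorname{dist}(x,\emptyset)=1$. Let $Z_i=\partial\Omega\cup\{x_1,\dots,x_{i-1}\}$, and let $r_i$ be the largest distance from a grid point of $\Omega$ to $Z_i$. For $0<\delta\le1$, an ordering is **$\delta$-max-min** if

$$\operatorname{dist}(x_i,Z_i)\ge\delta r_i\qquad\text{for all }i.$$

The Euclidean max-min ordering of [1, 7] qualifies with $\delta=d^{-1/2}$, however ties are broken.

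On the two-dimensional torus, an ordering has a **crack of length $m<n/2$** if the following holds after a translation of the grid. The points $(jh,0)$, $-m\le j\le m$, appear in increasing order of $j$, and they precede all other grid points of $[-mh,mh]^2$.

The first row of the lexicographic ordering contains a crack of length $\lfloor(n-1)/2\rfloor$. In a uniformly random ordering, each of $\lfloor n/(2m+1)\rfloor^2$ disjoint squares carries a crack of length $m$ independently, with a positive probability depending only on $m$. By the Borel–Cantelli lemma, the longest crack then tends to infinity almost surely as $n\to\infty$.

## 3. Theoretical results

### 3.1. Analytic setting

To study real symmetric matrices we pass to a larger class. For a complex matrix-valued grid function $A$, define a bilinear form $E$ and its matrix $H$ by

$$E(u,v)=\int_\Omega A\,Du\cdot Dv=h^d\,v^THu.$$

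The Gauss–Newton Hessian corresponds to $A=pp^T+\lambda\operatorname{diag}(1,0,\dots,0)$.

**Assumption 3.1.** We have $\|A(x)\|_{\rm op}\le K$ for all $x$, and $\operatorname{Re}E(u,\bar u)\ge\kappa\|u\|_s^2$ for all $u\in V$.

Under this assumption there is a unique factorization $H^{-1}=RS^T$ in which $R$ and $S$ are lower triangular and share a diagonal with positive real part (see Appendix A.1). If $A$ is real and symmetric, then $R=S$ is the Cholesky factor.

### 3.2. Max-min orderings

In this subsection the ordering is $\delta$-max-min. Unless stated otherwise, constants depend only on $d,s,\delta,K,\kappa$. In particular, they do not depend on $h$.

**Theorem 3.2 (Kato estimate for triangular factors).** *Under Assumption 3.1,*

$$C^{-1}\|f\|_s\le\|R^{-1}f\|\le C\|f\|_s\qquad(f\in V),$$

*and the same holds for $S$.*

For real symmetric $A$ this is immediate in every ordering. The content lies in the complex case, which has the following consequence for real coefficients.

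**Corollary 3.3 (Regularity of the learning target).** *There is $\rho_0>0$ such that $R(z)$ extends holomorphically to the complex $\rho_0$-neighborhood of $\mathcal P$ in the norm $\|\cdot\|_\infty$, with $\|R(z)^{-1}R(z')\|_{\rm op}\le C$ for all $z,z'$ in that neighborhood. Moreover,*

$$\|R(z)^{-1}R(z')-I\|_{\rm op}\le C\|z-z'\|_\infty\qquad(z,z'\in\mathcal P).\tag{3.1}$$

The general bound of [2] gives (3.1) with $C\log N$ in place of $C$. Without the logarithm, one set of training inputs works at every resolution.

**Corollary 3.4 (Learning rates).**

1. *Let $z,z_1,\dots,z_M\in\mathcal P$, and let $w_k$ be real weights with sum one. Then $\widehat R=\sum_kw_kR(z_k)$ has relative error $\varepsilon\le C\sum_k|w_k|\,\|z_k-z\|_\infty$ at $z$.*
2. *Let $z:[-1,1]^m\to\mathcal P$ be affine. Tensor Chebyshev interpolation of $\nu^m$ exact factors has relative error $\varepsilon\le Ce^{-c\nu}$ throughout the cube, where $C$ and $c>0$ may also depend on $m$.*

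For example, suppose that $\lambda\le\sigma_*^2/3$ along such a family. By (2.2), a fixed number of training factors keeps the forcing term below $\frac12$. This number depends neither on the mesh nor on the accuracy required of the solution.

### 3.3. Lexicographic and random orderings

Take $d=s=2$ with periodic boundary conditions, and fix $\lambda\ge0$. Let $H_a$ and $R_a$ be the Hessian and the factor belonging to $J=a(x)(I-\Delta_h)$.

**Theorem 3.5 (Averaging exact factors can stall the iteration).** *Consider orderings whose longest cracks tend to infinity with $n$. For every $\tau\in(0,\frac12)$ there are finite convex combinations $\widehat R_n$ of factors $R_a$, with $a$ real and $\|a-1\|_\infty\le\tau$, such that*

$$\lambda_{\min}(\widehat R_n\widehat R_n^TH_1)\to0,\qquad\lambda_{\max}(\widehat R_n\widehat R_n^TH_1)\ge(1+\tau)^{-2}.$$

*In particular,*

$$\liminf_{n\to\infty}\ \sup_{\|a-1\|_\infty\le\tau}\|R_1^{-1}R_a-I\|_{\rm op}\ge1.\tag{3.2}$$

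**Remark 3.6 (Aggregating experts).** Each factor in the average is an excellent preconditioner for $H_1$, since the spectrum of $R_aR_a^TH_1$ lies in $[(1+\tau)^{-2},(1-\tau)^{-2}]$. For the average, the condition number diverges, so no step size gives a uniform contraction. In a max-min ordering, the same coefficients and weights give a spectrum in $[1-C\tau,1+C\tau]$.

**Remark 3.7 (The ordering hypothesis is needed).** Corollary 3.3 uses the ordering only through Theorem 3.2. By (3.2), that theorem is therefore false for lexicographic and random orderings. Random ordering is suggested in [1, Appendix C] as a substitute for the max-min ordering. It does not share the property studied here.

## 4. Conclusion and outlook

The max-min ordering is usually chosen because it makes Cholesky factors nearly sparse and rank revealing. We have shown that it also makes them uniformly holomorphic functions of rough coefficients. The lexicographic ordering does not even make them equicontinuous.

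The results have limits. Theorem 3.2 requires a local operator and $s>d/2$, so it does not cover the inverse problems in [1]. Theorem 3.5 is a qualitative worst-case statement, and its coefficients oscillate on many small scales. It gives no rate in $n$ and does not predict failure on the grids used in [1]. We leave open the sharp growth of the Lipschitz constant in the lexicographic ordering, and a geometric description of all orderings for which Theorem 3.2 holds.

## Appendix A. Proofs for max-min orderings

### A.1. The columns of the factors

Let $W_i=\{u\in V:u(x_j)=0\text{ for }j<i\}$. By coercivity there are unique $g_i,\tilde g_i\in W_i$ with

$$E(u,g_i)=E(\tilde g_i,u)=u(x_i)\qquad(u\in W_i).$$

Put $q_i=E(\tilde g_i,g_i)=g_i(x_i)=\tilde g_i(x_i)$. Testing with $u=\bar g_i$ gives $\operatorname{Re}q_i\ge\kappa\|g_i\|_s^2>0$. Also $E(\tilde g_j,g_i)=0$ for $j\ne i$, because the function with the larger index vanishes at all earlier points.

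Thus the matrices $R$ and $S$ with columns $h^{d/2}\tilde g_i/\sqrt{q_i}$ and $h^{d/2}g_i/\sqrt{q_i}$ are lower triangular and satisfy $S^THR=I$. Here we take the principal square root. Uniqueness follows from that of the LDU factorization. In any ordering, these formulas show that $R$ is holomorphic in $A$ on the open set of coercive forms, and that

$$\|R^{-1}f\|^2\le 2^d\sum_i\frac{|E(f,g_i)|^2}{|q_i|}.\tag{A.1}$$

From now on the ordering is $\delta$-max-min. Let $t_i$ be the power of two with $t_i/2<r_i\le t_i$, and let $Q_i$ be the dyadic cube of side $t_i$ containing $x_i$. The sequence $t_i$ is nonincreasing and lies in $[h,1]$.

For dyadic $t\in[h,1]$, the points $x_j$ with $t_j\ge t$ are more than $\delta t/2$ apart from each other and from $\partial\Omega$. In particular, each cube occurs at most $C$ times among the $Q_i$. Around each such point take a rescaled smooth bump $\eta_j$ of radius $\delta t/4$ with $\eta_j(x_j)=1$. Restrict it to the grid, and extend it oddly in the Dirichlet case. The supports of the $D\eta_j$ have bounded overlap, so

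$$\Big\|\sum_{t_j\ge t}c_j\eta_j\Big\|_s^2\le Ct^{d-2s}\sum_{t_j\ge t}|c_j|^2.\tag{A.2}$$

Let $\|u\|_B^2$ be $h^d$ times the sum of $|u|^2$ over the grid points of a cube $B=B(x,t)$, with $u$ lifted periodically. We use the discrete Poincaré inequality $\|u-u_B\|_B\le Ct\|\nabla u\|_B$, where $u_B$ is the grid mean, and the discrete Sobolev inequality

$$|u(x)|^2\le C\sum_{j=0}^st^{2j-d}\|\nabla^ju\|_{B(x,t)}^2\qquad(t>0).\tag{A.3}$$

The latter is trivial for $t\le Ch$. Otherwise it follows from Fourier inversion applied to $u$ times a cutoff, because $2s>d$.

**Lemma A.1.** *If $u\in W_i$, then $\|\nabla^ju\|\le Ct_i^{s-j}\|u\|_s$ for $0\le j\le s$, and $\max|u|\le Ct_i^{s-d/2}\|u\|_s$.*

*Proof.* Write $t=t_i$. The first claim is trivial if $t=1$. Otherwise each grid point $x$ is within $t$ of a grid point $x'$ where $u$ vanishes. Let $B=B(x,2t)$. Apply (A.3) to $u-u_B$ at $x$ and at $x'$, use the Poincaré inequality, and sum over $x$. This gives

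$$\|u\|\le C\sum_{j=1}^st^j\|\nabla^ju\|.$$

Parseval's identity and Hölder's inequality give $\|\nabla^ju\|\le C\|u\|^{1-j/s}\|\nabla^su\|^{j/s}$. By Young's inequality, $\|u\|\le Ct^s\|\nabla^su\|$, and the first claim follows. The second follows from the first and (A.3). ∎

The next lemma is a complex version of the decay estimates in [5–7].

**Lemma A.2.** *We have $|q_i|\ge ct_i^{2s-d}$ and $\|e^{c|x-x_i|/t_i}Dg_i\|_{L^2(\Omega)}\le Ct_i^{s-d/2}$.*

*Proof.* Write $t=t_i$. The bump $\eta_i$ lies in $W_i$, so $1=E(\eta_i,g_i)\le Ct^{d/2-s}\|g_i\|_s$. This proves the first bound.

For the second we use the Combes–Thomas method of exponential weights. Take the distance to $x_i$, or to the set of its reflections in the Dirichlet case. Mollify it at scale $t$ with a kernel even in each variable, and multiply by $\alpha/t$, where $0<\alpha\le1$. The resulting function $\varphi$ has $j$th derivatives $O(\alpha t^{-j})$ for $1\le j\le s$. On $\Omega$ it equals $\alpha|x-x_i|/t+O(1)$. Restrict it to the grid. Multiplication by $e^{\pm\varphi}$ then preserves $W_i$.

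The product rule $\partial_e(wu)=w(\cdot+he)\partial_eu+u\,\partial_ew$, the bound $h\le t$ and Lemma A.1 give

$$\|e^{\mp\varphi}D(e^{\pm\varphi}u)-Du\|\le C\alpha\sum_{j=0}^st^{j-s}\|\nabla^ju\|\le C\alpha\|u\|_s\qquad(u\in W_i).$$

Take $u=e^\varphi g_i$ and fix $\alpha$ small. Then

$$\tfrac\kappa2\|u\|_s^2\le|E(e^\varphi\bar u,e^{-\varphi}u)|=e^{\varphi(x_i)}|u(x_i)|\le Ct^{s-d/2}\|u\|_s.$$

Hence $\|e^\varphi Dg_i\|\le C\|u\|_s\le Ct^{s-d/2}$. ∎

Define $m_i=t_i^{-s}\mathbf 1_\Omega A^TDg_i$ and $\gamma_i=\int m_i$. Then

$$\|e^{c|x-x_i|/t_i}m_i\|\le Ct_i^{-d/2},\qquad|\gamma_i|\le C.\tag{A.4}$$

By (A.1) and Lemma A.2, the upper bound in Theorem 3.2 reduces to

$$\sum_i|Q_i|\,\Big|\int Df\cdot m_i\Big|^2\le C\|f\|_s^2.\tag{A.5}$$

A single scale is easy. For any field $F\in L^2(\mathbb T^d)$, the Cauchy–Schwarz inequality and the separation of the points give

$$\sum_{t_i=t}|Q_i|\,\Big|\int F\cdot m_i\Big|^2\le C\sum_{t_i=t}\int|F|^2e^{-2c|x-x_i|/t}\le C\|F\|^2.\tag{A.6}$$

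Summing (A.6) over the scales would cost a factor $\log n$. The next two lemmas remove it.

### A.2. The principal part

Write $\langle F\rangle_Q$ for the mean of $F$ over a dyadic cube $Q$ of side $\ell(Q)$. For dyadic $t\in[h,1]$ and $0<\rho\le t$,

$$\sum_{\ell(Q)=t}|Q|\,|\langle Df\rangle_Q|^2\le C\frac\rho t\big(\|f\|_s^2+\rho^{-2}\|f\|_{s-1}^2\big).\tag{A.7}$$

For the component $f$ of $Df$, this is Jensen's inequality. Every other component is $\partial_ev$, with $v$ a difference of $f$ of order at most $s-1$. Put $\eta=\min(1,\operatorname{dist}(\cdot,Q^c)/\rho)$. Then

$$\Big|\int_Q\partial_ev\Big|^2=\Big|\int v\,\partial_{-e}\eta+\int_Q(1-\eta)\partial_ev\Big|^2\le Ct^{d-1}\big(\rho^{-1}\|v\|^2_{L^2(3Q)}+\rho\|\partial_ev\|^2_{L^2(Q)}\big).$$

Dividing by $|Q|$ and summing proves (A.7).

**Lemma A.3.** *Let $\mathcal E_if=\int Df\cdot m_i-\gamma_i\cdot\langle Df\rangle_{Q_i}$. Then $\sum_i|Q_i|\,|\mathcal E_if|^2\le C\|f\|_s^2$ for all $f\in V$.*

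*Proof.* Write $f=\sum_{l\ge0}f_l$, where $f_l$ contains the frequencies $\nu\in(-n/2,n/2]^d$ with $2^l\le1+|\nu|_\infty<2^{l+1}$. Then $f_l\in V$, $\sum_l\|f_l\|_s^2=\|f\|_s^2$, and $\|f_l\|_j\asymp2^{lj}\|f_l\|$ for $j\le s+1$. By Minkowski's inequality and Young's convolution inequality, it suffices to prove, for $t=2^{-k}\ge h$, that

$$\sum_{t_i=t}|Q_i|\,|\mathcal E_if_l|^2\le C2^{-|k-l|}\|f_l\|_s^2.\tag{A.8}$$

*Step 1: $l\le k$.* Put $F=Df_l$, so that $\mathcal E_if_l=\int(F-\langle F\rangle_{Q_i})\cdot m_i$. By (A.4) and Jensen's inequality, the left side of (A.8) is at most

$$Ct^{-d}\int\|F(\cdot+y)-F\|^2e^{-2c|y|/t}\,dy.$$

Since $\|F(\cdot+y)-F\|\le C(|y|+h)\|\nabla F\|$, this is at most $Ct^2\|\nabla F\|^2\le C4^{l-k}\|f_l\|_s^2$.

*Step 2: $l>k$.* Put $\rho=2^{-l}$. The terms $\gamma_i\cdot\langle Df_l\rangle_{Q_i}$ contribute at most $C(\rho/t)\|f_l\|_s^2$, by (A.7).

For the other terms, let $\tilde f=\sum_{t_j\ge t}f_l(x_j)\eta_j$. If $t_i=t$, then $f_l-\tilde f$ vanishes at $x_1,\dots,x_i$, so $E(f_l,g_i)=E(\tilde f,g_i)$. Apply (A.6), then (A.2), then (A.3) on the cubes $B(x_j,\rho)$, which have bounded overlap:

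$$\sum_{t_i=t}|Q_i|\,\Big|\int Df_l\cdot m_i\Big|^2\le C\|\tilde f\|_s^2\le Ct^{d-2s}\sum_{t_j\ge t}|f_l(x_j)|^2\le C(\rho/t)^{2s-d}\|f_l\|_s^2.$$

Since $2s-d\ge1$, this proves (A.8). ∎

### A.3. The Carleson estimate

**Lemma A.4.** *For every dyadic cube $Q$, we have $\sum_{Q_i\subset Q}|Q_i|\,|\gamma_i|^2\le C|Q|$.*

*Proof.* We may assume that $t=\ell(Q)\ge h$. Fix a complex unit vector $\xi$ with as many components as $Du$.

*Step 1: A test field.* Let $\rho=2^{-k_0}t$, with $k_0\ge1$ to be chosen. Let $W$ consist of the functions in $V$ that vanish at every $x_j$ with $t_j>\rho$. Either $W=\{0\}$, or $W=W_{i_0}$ for an index with $t_{i_0}\le\rho$. Define $w\in W$ by

$$E(w,v)=\int_{\Omega\cap3Q}A\xi\cdot Dv\qquad(v\in W).$$

Coercivity gives $\|w\|_s\le C|Q|^{1/2}$, and Lemma A.1 gives $\|w\|_{s-1}\le C\rho|Q|^{1/2}$. By (A.7), $|\langle Dw\rangle_Q|^2\le C2^{-k_0}$. Fix $k_0$ so that this is at most $\frac14$. The field $G=\xi-Dw$ then satisfies

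$$\operatorname{Re}\,\bar\xi\cdot\langle G\rangle_Q\ge\tfrac12,\qquad\int_Q|G|^2\le C_0|Q|.\tag{A.9}$$

*Step 2: The test field nearly annihilates the $\gamma_i$.* If $t_i\le\rho$, then $g_i\in W$, so $\int Dw\cdot m_i=\int_{3Q}\xi\cdot m_i$. Therefore

$$\gamma_i\cdot\langle G\rangle_{Q_i}=\int_{(3Q)^c}\xi\cdot m_i+\mathcal E_iw.$$

For $Q_i\subset Q$, the integral is $O(t_i/t)$ by (A.4). The terms $\mathcal E_iw$ are controlled by Lemma A.3. Each of the $k_0$ remaining scales $\rho<t_i\le t$ is controlled by $|\gamma_i|\le C$, Jensen's inequality and (A.9). Altogether,

$$\sum_{Q_i\subset Q}|Q_i|\,|\gamma_i\cdot\langle G\rangle_{Q_i}|^2\le C|Q|.\tag{A.10}$$

*Step 3: Stopping cubes.* Select the maximal dyadic cubes $Q'\subset Q$ for which $\operatorname{Re}\,\bar\xi\cdot\langle G\rangle_{Q'}<\frac14$ or $|\langle G\rangle_{Q'}|>\Lambda$. Let $B_1$ be the union of those satisfying the first condition, and $B_2$ the union of the others. By (A.9),

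$$\tfrac12|Q|\le\tfrac14|Q|+(C_0|Q|)^{1/2}|Q\setminus B_1|^{1/2},\qquad|B_2|\le C_0\Lambda^{-2}|Q|.$$

Put $\theta=1/(32C_0)$ and $\Lambda^2=C_0/\theta$. The selected cubes then have total measure at most $(1-\theta)|Q|$.

*Step 4: Cones.* Let $\Gamma_\xi=\{\gamma\ne0:|\gamma/|\gamma|-\bar\xi|\le1/(8\Lambda)\}$, and set

$$\mathcal C_\xi=\sup_Q\frac1{|Q|}\sum_{Q_i\subset Q,\ \gamma_i\in\Gamma_\xi}|Q_i|\,|\gamma_i|^2.$$

This is finite because there are finitely many indices. If $\gamma_i\in\Gamma_\xi$ and $Q_i\subset Q$ lies in no selected cube, then $|\gamma_i\cdot\langle G\rangle_{Q_i}|\ge|\gamma_i|/8$. By (A.10), these indices contribute at most $C|Q|$. The others contribute at most $\mathcal C_\xi(1-\theta)|Q|$. Hence $\mathcal C_\xi\le C/\theta$. A bounded number of cones covers all nonzero vectors, which proves the lemma. ∎

### A.4. Completion of the proofs

*Proof of Theorem 3.2.* The dyadic Carleson embedding theorem states the following. If $\mu_Q\ge0$ and $\sum_{Q'\subset Q}\mu_{Q'}\le C_1|Q|$ for all $Q$, then $\sum_Q\mu_Q|\langle F\rangle_Q|^2\le4C_1\|F\|^2$. With Lemma A.4, it gives

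$$\sum_i|Q_i|\,|\gamma_i\cdot\langle Df\rangle_{Q_i}|^2\le C\|f\|_s^2.$$

Lemma A.3 now yields (A.5), and so $\|R^{-1}f\|\le C\|f\|_s$. Replacing $A$ by $A^T$ preserves Assumption 3.1 and exchanges $R$ and $S$. Finally, $H=S^{-T}R^{-1}$ implies

$$\kappa\|f\|_s^2\le|E(f,\bar f)|\le\|S^{-1}\bar f\|\,\|R^{-1}f\|\le C\|f\|_s\|R^{-1}f\|.$$

This is the lower bound. ∎

*Proof of Corollary 3.3.* The matrix $A$ is a polynomial in $z$. For small $\rho_0$, Assumption 3.1 therefore holds on the complex neighborhood, with coercivity constant $\kappa/2$ and a bound depending only on $K$. Holomorphy was shown in Appendix A.1. Two applications of Theorem 3.2 give

$$\|R(z)^{-1}R(z')f\|\le C\|R(z')f\|_s\le C\|f\|.$$

This proves (3.1) when $\|z-z'\|_\infty\ge\rho_0$. Otherwise apply the Schwarz lemma to

$$\zeta\mapsto R(z)^{-1}R\Big(z+\zeta\frac{z'-z}{\|z'-z\|_\infty}\Big)-I,\qquad|\zeta|<\rho_0.\qquad∎$$

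*Proof of Corollary 3.4.* Part 1 follows from (3.1) and the triangle inequality.

For part 2, note that $\|\partial z/\partial y_j\|_\infty\le K$. For fixed $y_0$ in the cube, the function $y\mapsto R(z(y_0))^{-1}R(z(y))$ is thus holomorphic and bounded by $C$ on a product of Bernstein ellipses. Their parameter $\varrho>1$ depends only on $\rho_0/(mK)$.

In one variable, Chebyshev interpolation of degree $k$ then has error at most $4C\varrho^{-k}/(\varrho-1)$ and Lebesgue constant $O(\log(k+2))$ [14, Theorems 8.2 and 15.2]. The error bound passes to matrices by pairing with unit vectors. Interpolate one variable at a time and evaluate at $y_0$. ∎

## Appendix B. Proof of Theorem 3.5

We zoom in on a crack to obtain a model on $\mathbb Z^2$. In this model, a random perturbation at one scale shrinks the averaged factor on slowly varying vectors by a factor $1-c\tau^2$. These losses multiply over separated scales.

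It suffices to treat small $\tau$. In this appendix $\Delta$ is the five-point Laplacian of unit spacing, $\langle\cdot,\cdot\rangle$ is the unweighted $\ell^2$ product, and $C,c$ are absolute constants.

*Step 1: The half-line model.* For $j\in\mathbb Z$, let $\mathcal W_j$ be the closure in $\ell^2(\mathbb Z^2)$ of the functions $-\Delta u$, where $u$ is finitely supported and vanishes on $\{(x,0):x<j\}$. Define $\chi_j\in\ell^2(\mathbb Z^2)$ by

$$-\Delta\chi_j=\mu_j,\qquad\mu_j=\mathbf 1_{(j,0)}-2\cdot\mathbf 1_{(j-1,0)}+\mathbf 1_{(j-2,0)}.$$

It exists because the quotient of the two symbols is bounded by one. Clearly $\chi_i\perp\mathcal W_{j+1}$ for $i\le j$.

If $F\perp\mathcal W_{j+1}$, then $\mu=-\Delta F$ is supported on $\{(x,0):x\le j\}$. Take Fourier transforms in $x$, with $\widehat\mu(\xi)=\sum_x\mu(x,0)e^{-\mathrm ix\xi}$. Define $\gamma\ge0$ by $\cosh\gamma=2-\cos\xi$. Solving the recurrence in $y$ gives

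$$\widehat F(\xi,y)=\frac{\widehat\mu(\xi)e^{-\gamma|y|}}{2\sinh\gamma},\qquad\langle F,F\rangle=\frac1{2\pi}\int_{-\pi}^\pi|\widehat\mu|^2\frac{\cosh\gamma}{4\sinh^3\gamma}\,d\xi.$$

Put $\zeta=e^{\mathrm i\xi}$. Since $\sinh\gamma=|1-\zeta|(1+\sin^2(\xi/2))^{1/2}$, the weight is $|1-\zeta|^{-3}$ times an even, positive, real-analytic function. It therefore equals $|\Phi|^2$, where $\Phi=(1-\zeta)^{-3/2}\Phi_0$. Here $\Phi_0$ is holomorphic and zero-free near the closed unit disc, and positive on $[-1,1]$.

We use two classical facts about the Hardy space $\mathcal H^2$ [15]. By Smirnov's theorem, the product of an $\mathcal H^2$ function and an outer function lies in $\mathcal H^2$ if its boundary values are square integrable. So $F\mapsto\widehat\mu\Phi$ maps $\mathcal W_{j+1}^\perp$ isometrically into $\zeta^{-j}\mathcal H^2$. By Beurling's theorem, the polynomial multiples of an outer function in $\mathcal H^2$ are dense. So the images $\zeta^{-i}(1-\zeta)^2\Phi$ of the $\chi_i$, $i\le j$, span $\zeta^{-j}\mathcal H^2$. Consequently,

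$$\mathcal W_j=\{\chi_i:i<j\}^\perp.\tag{B.1}$$

The unit vector $\psi_j\in\mathcal W_j\ominus\mathcal W_{j+1}$ with $\langle\psi_j,\chi_j\rangle>0$ corresponds to $\zeta^{-j}$. Thus $\psi_j(x,y)=\psi(x-j,y)$, where $\psi$ is real and

$$\widehat\psi(\xi,y)=\frac{e^{-\gamma|y|}}{2\Phi(\zeta)\sinh\gamma}.$$

For $y\ge1$ and $0<|\xi|\le\pi$, the $k$th derivative of this symbol is bounded by $C_k|\xi|^{1/2-k}e^{-cy|\xi|}$. After integration by parts, its smooth dyadic piece at $|\xi|\asymp r$ contributes at most $Cr^{3/2}(1+r(|x|+y))^{-4}$ to $\psi$. A difference in $x$ gains a factor $r$. Summing over $r$, and using $\widehat\psi(0,y)=0$, we obtain

$$|\psi(x,y)|\le\frac C{(|x|+y)^{3/2}},\qquad|\psi(x+1,y)-\psi(x,y)|\le\frac C{(|x|+y)^{5/2}},\qquad\sum_x\psi(x,y)=0.\tag{B.2}$$

Dominated convergence in the Fourier integral also gives, for real $x$ and $y>0$,

$$\ell^{3/2}\psi(\lfloor\ell x\rfloor,\lfloor\ell y\rfloor)\to\psi_\infty(x,y)\qquad(\ell\to\infty).\tag{B.3}$$

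The limit is nonzero, since $\widehat\psi_\infty(\xi,y)=(-\mathrm i\xi)^{3/2}|\xi|^{-1}e^{-y|\xi|}$.

*Step 2: Variable coefficients in the model.* Let $B:\mathbb Z^2\to[-\tau,\tau]$, $a=(1+B)^{-1/2}$ and $b=a^2$. Then $|a-1|\le\tau$. With respect to the product $\langle b\,\cdot,\cdot\rangle$, let $\psi_j^b\in\mathcal W_j$ be the unit vector orthogonal to $\mathcal W_{j+1}$. Fix its sign by $\langle\psi_j^b,\chi_j\rangle>0$.

The union of the $\mathcal W_j$ is dense. Hence $(\psi_j^b)_{j\le i}$ is an orthonormal basis of $b^{-1}\mathcal W_{i+1}^\perp$ for this product. Therefore

$$b^{-1}\psi_i=\sum_{j\le i}T_{ij}\psi_j^b,\qquad T_{ij}=\langle\psi_i,\psi_j^b\rangle,$$

and Parseval's identity gives

$$TT^T=I+X,\qquad X_{ij}=\langle B\psi_i,\psi_j\rangle.\tag{B.4}$$

The matrix $T=T(B)$ is bounded and lower triangular with positive diagonal. Expanding $b\psi_j^b$ in $(\psi_i)_{i\le j}$ shows that it has a bounded lower triangular inverse. These properties and (B.4) determine $T$: the quotient of two such factors is triangular and orthogonal with triangular inverse, hence diagonal, hence $I$. In particular, translating $B$ in $x$ conjugates $T$ by a power of the shift $U$ on $\ell^2(\mathbb Z)$.

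*Step 3: Convergence to the model.* Fix $B$. Identify the grid with an $n\times n$ square in $\mathbb Z^2$ centered at a longest crack. Restrict $a$ to this square, and regard functions on it as elements of $\ell^2(\mathbb Z^2)$ by extending them by zero. With the periodic operator $L_n=n^{-2}-\Delta$, the matrix $h^4H_a$ has the form

$$E_n^b(u,v)=\langle bL_nu,L_nv\rangle+\lambda n^{-4}\langle u,v\rangle.$$

Fix $j$. As in Appendix A.1, let $g_n$ represent evaluation at $(j,0)$ among the functions that vanish at all earlier sites. Put $\chi_i^n=L_n^{-1}\mu_i$. Its values and its squared norm are Riemann sums converging to those of $\chi_i$, so $\chi_i^n\to\chi_i$ in $\ell^2$. For fixed $i<j$ and large $n$, the crack condition gives

$$\langle L_ng_n,\chi_i^n\rangle=0,\qquad E_n^b(g_n,g_n)=g_n(j,0)=\langle L_ng_n,\chi_j^n\rangle.\tag{B.5}$$

The energies are thus bounded. By (B.1), any weak limit point $F$ of $L_ng_n$ lies in $\mathcal W_j$.

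By the crack condition again, each finitely supported $u$ that vanishes on $\{(x,0):x<j\}$ is an admissible test function for large $n$. Passing to the limit gives

$$\langle bF,-\Delta u\rangle=u(j,0)=\langle\chi_j,-\Delta u\rangle.$$

This determines $F$, and shows that it is a positive multiple of $\psi_j^b$. By (B.5), the energies converge to $\langle F,\chi_j\rangle=\langle bF,F\rangle$. So $L_ng_n\to F$ strongly, and $\lambda n^{-4}\langle g_n,g_n\rangle\to0$.

Let $\psi^{b,n}_j$ denote $g_n$ normalized in energy, and let $T_n=R_1^{-1}R_a$. Its entries at the crack sites satisfy

$$(T_n)_{ij}=E_n^1(\psi_i^{1,n},\psi_j^{b,n})\to T_{ij}.$$

By Parseval's identity for $E_n^b$ and the Cauchy–Schwarz inequality, the squared norm of the whole row at the site $(i,0)$ is at most

$$\langle b^{-1}L_n\psi_i^{1,n},L_n\psi_i^{1,n}\rangle+\lambda n^{-4}\langle\psi_i^{1,n},\psi_i^{1,n}\rangle\ \longrightarrow\ \langle b^{-1}\psi_i,\psi_i\rangle=\sum_jT_{ij}^2.$$

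Hence this row converges in $\ell^2(\mathbb Z^2)$ to row $i$ of $T$, placed on the line $y=0$.

*Step 4: A Banach algebra.* Let $\mathcal A$ be the algebra of matrices on $\mathbb Z$ with finite norm

$$\|P\|_{\mathcal A}=\sum_k\sup_i|P_{i,i-k}|.$$

Let $\mathsf LP$ be the lower triangular part of $P$ with its diagonal halved, and put

$$[P]=\|P(I-U)\|_{\mathcal A}+\|(I-U)P\|_{\mathcal A}.$$

Clearly $\|\mathsf LP\|_{\mathcal A}\le\|P\|_{\mathcal A}$. Truncation adds at most $\sup|P_{ij}|$ to each term of $[P]$. By telescoping along a row or a column, this supremum is bounded by either term. So $[\mathsf LP]\le2[P]$.

Suppose that $X=X^T$ and $\|X\|_{\mathcal A}\le\frac1{16}$. Then $Y\mapsto\mathsf L(X-YY^T)$ is a contraction of the ball of radius $2\|X\|_{\mathcal A}$. Its fixed point satisfies

$$I+X=(I+Y)(I+Y)^T,\qquad\|Y-\mathsf LX\|_{\mathcal A}\le4\|X\|_{\mathcal A}^2,\qquad[Y]\le4[X].\tag{B.6}$$

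The last bound follows from $[Y]\le2[X]+4\|Y\|_{\mathcal A}[Y]$. By the Neumann series, $I+Y$ has a lower triangular inverse in $\mathcal A$. It is therefore the unique factor described in Step 2.

Call a random matrix $P$ *stationary* if $UPU^{-1}$ has the same law. If $P$ is also bounded in $\mathcal A$, then $\mathbb EP$ is Toeplitz, and its symbol at frequency zero is

$$\sigma(P)=\mathbb E\sum_iP_{i0}.$$

For independent matrices of this kind, $\sigma(PP')=\sigma(P)\sigma(P')$.

*Step 5: One scale.* Put

$$G(x)=\int_1^2\Big(\int_{-\infty}^x\psi_\infty(x',y)\,dx'\Big)^2dy.$$

By (B.2) and (B.3), $G'$ is integrable and not identically zero. Fix $\omega$ with $\widehat{G'}(\omega)\ne0$. For an integer $\ell\ge1$ and a uniform random phase $\vartheta$, let

$$B_\ell(x,y)=\tau\cos(\omega x/\ell+\vartheta)\,\mathbf 1_{\{\ell\le y<2\ell\}}.$$

Let $C_y$ be the Toeplitz matrix $(\psi(x-j,y))_{x,j}$. The matrix in (B.4) is

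$$X=\sum_yC_y^T\operatorname{diag}(B(\cdot,y))\,C_y.\tag{B.7}$$

By (B.2), $\|C_y\|_{\mathcal A}\le Cy^{-1/2}$, $[C_y]\le Cy^{-3/2}$ and $C_y\mathbf 1=0$ for $y\ge1$. So the matrix $X_\ell$ belonging to $B_\ell$ satisfies

$$\|X_\ell\|_{\mathcal A}\le C\tau,\qquad[X_\ell]\le C\tau/\ell,\qquad X_\ell\mathbf 1=0.$$

Let $T_\ell=I+Y_\ell$ be its factor from (B.6), and put $v=T_\ell^T\mathbf 1$. Then $T_\ell v=\mathbf 1$. Stationarity gives

$$\mathbb Ev_0^2=\sum_i\mathbb E[(T_\ell)_{i0}v_0]=\sum_i\mathbb E[(T_\ell)_{0,-i}v_{-i}]=1.$$

Hence $\sigma(T_\ell)^2=1-\operatorname{Var}v_0$. By (B.6),

$$v_0=1+\sum_{x,y}B_\ell(x,y)\psi(x,y)\Big(\tfrac12\psi(x,y)+\sum_{x'<x}\psi(x',y)\Big)+O(\tau^2),$$

uniformly in $\ell$ and $\vartheta$. By (B.2), (B.3) and dominated convergence, the double sum tends to

$$\frac\tau2\int\cos(\omega x+\vartheta)\,G'(x)\,dx,$$

uniformly in $\vartheta$. The standard deviation of this limit is a fixed positive multiple of $\tau$. So there is $c_0>0$ such that, for small $\tau$ and all large $\ell$,

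$$|\sigma(T_\ell)|\le1-2c_0\tau^2.\tag{B.8}$$

*Step 6: Many scales.* We claim that for each $k\ge0$ there is a random $B$ with these properties:

- $B$ is stationary in $x$, bounded by $\tau$, and supported in a fixed finite set of rows $y\ge1$;
- $T(B)$ and its inverse are bounded in $\mathcal A$ by a deterministic constant;
- $|\sigma(T(B))|\le(1-c_0\tau^2)^k$.

For $k=0$ take $B=0$. Given $B$, with matrices $X$ and $T$, add an independent $B_\ell$. For large $\ell$ the supports are disjoint, so $|B+B_\ell|\le\tau$. All limits below are in $\mathcal A$ as $\ell\to\infty$, uniformly in the random phases.

For a fixed row $y\ge1$, the zero sum in (B.2) gives

$$\|Y_\ell C_y^T\|_{\mathcal A}\le\sum_x|\psi(x,y)|\min\big(2\|Y_\ell\|_{\mathcal A},\,|x|\,[Y_\ell]\big)\to0.$$

Hence $Y_\ell X\to0$, by (B.7). The triangular matrix $M=T_\ell T$ therefore satisfies

$$MM^T=(I+Y_\ell)(I+X)(I+Y_\ell)^T=I+X+X_\ell+o(1).$$

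Apply Step 4 to $M^{-1}(I+X+X_\ell)M^{-T}=I+o(1)$. By uniqueness of the factor,

$$T(B+B_\ell)=T_\ell\,T\,(I+o(1)).$$

Thus $\sigma(T(B+B_\ell))=\sigma(T_\ell)\sigma(T)+o(1)$. By (B.8), a sufficiently large $\ell$ completes the induction.

*Step 7: Conclusion.* Given $\eta>0$, use Step 6 to choose $B$ with $|\sigma(T(B))|<\eta$. The Toeplitz matrix $\mathbb ET$ has a continuous symbol. So the normalized indicator $f$ of a sufficiently long interval satisfies $\|(\mathbb ET)^Tf\|_{\ell^2}<\eta$.

Place $f$ on the crack. The matrices $T_n$ are uniformly bounded, so Step 3 and dominated convergence give $\|(\mathbb ET_n)^Tf\|_{\ell^2}<\eta$ for all large $n$.

Set $\widehat R_n=\mathbb ER_a=R_1\,\mathbb ET_n$. The set $\{R_a:\|a-1\|_\infty\le\tau\}$ is compact in a finite-dimensional space. By Carathéodory's theorem, $\widehat R_n$ is a finite convex combination of its elements.

The matrix $\widehat R_n\widehat R_n^TH_1$ is similar to $(\mathbb ET_n)(\mathbb ET_n)^T$, so its smallest eigenvalue is below $\eta^2$. Since $H_a\preceq(1+\tau)^2H_1$, the first diagonal entry of $T_n$ in the ordering satisfies

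$$\big((H_a^{-1})_{11}/(H_1^{-1})_{11}\big)^{1/2}\ge(1+\tau)^{-1}.$$

This gives the bound on the largest eigenvalue. Finally,

$$\sup_{\|a-1\|_\infty\le\tau}\|R_1^{-1}R_a-I\|_{\rm op}\ge\|\mathbb ET_n-I\|_{\rm op}\ge1-\eta.$$

Letting $\eta$ tend to zero sufficiently slowly with $n$ proves the theorem. ∎
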